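# On Submodular Extensions for Incompatible Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

When each site admits only one of $k$ measurements, the information collected is a $k$-submodular function, and it need not have a monotone submodular extension. We prove that for all quantum measurements with noisy read-out, it is within a constant factor of a classical, and hence submodular, information function. The constant depends only on the read-out, whereas for general no-signalling measurements the factor can be nearly linear in the number of sites.

## 1 Introduction

Most value-of-information problems assume a joint distribution over everything that might be observed. The assumption is not always available:

**Classical Sensors:** Each of $n$ sites can hold one of $k$ sensors. Every sensor has a reading, whether or not it is installed.

**Quantum Sensors:** Each of $n$ sites holds part of an entangled system, and one of $k$ measurements is made there. The outcomes of all $nk$ measurements may have no joint distribution.

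In both cases the information collected, $g(S)$, is monotone and submodular over a partition matroid $\mathcal I$. Singh, Guillory and Bilmes [24] proposed to optimize such functions by extending them to all subsets. They showed that a monotone submodular extension from a matroid can fail to exist, and they asked for natural objectives with no extendable analogue. Quantum sensors provide such objectives (Section 3). The question is then how much is lost by replacing $g$ with a monotone submodular $h$ such that

$$g(S)\le h(S)\le \alpha\, g(S)\qquad \forall S\in\mathcal I. \tag{1}$$

Elementary arguments give $\alpha=\min(n,k)$. We prove that:

1. Every quantum model with noisy read-out admits a constant $\alpha$, independent of $n$, $k$ and the dimension. Moreover, $h$ is a combination of classical information functions (Theorem 1).
2. Consequently, quantum mechanics violates the corresponding information-theoretic Bell inequalities by at most a constant factor. For the plain entropy of fair bits the bound is $O(\log n)$ (Corollary 1).
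3. With the same noisy read-out, no-signalling models can violate them by a factor $\Omega(n/\log n)$ (Theorem 3).

The main tool is a dimension-free form of the no-broadcasting principle (Theorem 2). Suppose two observers can each predict an outcome once they are told which measurement was made. Then one measurement, fixed in advance, predicts it almost as well. We use the observers to build a copying channel, iterate it on a binary tree, and reconstruct the outcomes from the leaves. The same theorem makes any multi-player game sound against entanglement, with a loss independent of the number of questions (Corollary 2).

## 2 Preliminaries

Logarithms are natural unless marked. Let $V$ be a set of $n$ sites and let $\bar V=V\times[k]$. The partition matroid $\mathcal I$ consists of the sets $S\subseteq\bar V$ with at most one element at each site. A *complete assignment* has exactly one element at each site.

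**Definition 1** (Submodularity over $\mathcal I$). *A function $g$ with $g(\emptyset)=0$ is monotone and submodular over $\mathcal I$ if*
$$g(S+e)-g(S)\ \ge\ g(S'+e)-g(S')\ \ge\ 0$$
*whenever $S\subseteq S'$, $e\notin S'$ and $S'+e\in\mathcal I$.*

These are the normalized monotone $k$-submodular functions [25]. For $k=2$ they are monotone directed bisubmodular functions, and [24] calls a function *simple* if it is submodular on all subsets of $\bar V$.

**Definition 2** (Models). *Let $\Sigma$ be an alphabet of size $q\ge2$. A **no-signalling model** gives a distribution of outcomes $a_S\in\Sigma^S$ for each $S\in\mathcal I$, consistent under taking marginals.*

- *It is **classical** if these are marginals of one distribution on $\Sigma^{\bar V}$.*
- *It is **quantum** if $\Pr[a_S=x]=\operatorname{Tr}\tau\bigotimes_{e\in S}A^e_{x_e}$. Here $\tau$ is a state on a tensor product of finite-dimensional spaces, one per site, and $(A^e_x)_{x\in\Sigma}$ is a measurement at the site of $e$.*

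A measurement is a family of positive semidefinite operators summing to the identity. We describe a channel by its action on observables, which is a unital completely positive (UCP) map.

**Definition 3** (Information Function). *A read-out is a stochastic matrix that turns each outcome $a_e$, independently, into a reading $y_e$. The information function of a model is*
$$g(S)\triangleq I(a_S;y_S)=H(y_S)-\sum_{e\in S}H(y_e\mid a_e).$$
*The read-out is $(\delta,\gamma)$-regular if all its entries are at least $\delta>0$ and any two of its rows have total variation distance at least $\gamma>0$.*

This is the usual information gain of noisy sensors [16]. Flipping a bit with probability $1/4$ is $(1/4,1/2)$-regular. A noiseless read-out gives $g(S)=H(a_S)$. In every case

$$g(S+e)-g(S)=H(y_e\mid y_S)-H(y_e\mid a_e)=I(a_e;y_e\mid y_S), \tag{2}$$

so $g$ satisfies Definition 1.

## 3 Classical Extensions

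The information function of a classical model is defined on all subsets of $\bar V$. By (2) it is monotone and submodular there.

**Definition 4** (Classical Extension). *Fix $\Sigma$ and the read-out. A function $h:2^{\bar V}\to\mathbb R$ is classical if it is a non-negative combination of information functions of classical models. It is a classical $\alpha$-extension of $g$ if it also satisfies (1).*

Non-negative modular functions are classical: combine models in which only one outcome is random. If $h$ is an $\alpha$-extension, then under any constraints within $\mathcal I$, maximizing $h$ in place of $g$ loses a factor of at most $\alpha$.

**Proposition 1.** *The information function of every no-signalling model has a classical $\min(n,k)$-extension.*

*Proof.* Take $h(X)=\sum_{e\in X}g(\{e\})$ or $h(X)=\sum_{i=1}^k g(X\cap(V\times\{i\}))$. Both are classical. Subadditivity gives $g\le h$, and monotonicity gives $h\le ng$ and $h\le kg$ respectively. □

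Exact extension fails already for two qubits, by an example of Braunstein and Caves [4]. Write $h(e\mid e')=h(\{e,e'\})-h(\{e'\})$. Every monotone submodular $h$ satisfies
$$h(e_1\mid e_4)\le h(e_1\mid e_2)+h(e_2\mid e_3)+h(e_3\mid e_4).$$
Let $e_1,e_3$ measure one half of a Bell pair at angles $0,2\theta$, and let $e_2,e_4$ measure the other half at angles $\theta,3\theta$. With noiseless read-out the inequality reads $H_2(\sin^23\theta)\le3H_2(\sin^2\theta)$, where $H_2$ is binary entropy. This is false for small $\theta$. By continuity it remains false under slight read-out noise.

## 4 Quantum Models

**Theorem 1** (Quantum Extension). *The information function of a quantum model has a classical $\alpha$-extension, where:*

*(i) $\alpha=3+192\,\gamma^{-2}\ln(1/\delta)$ if the read-out is $(\delta,\gamma)$-regular;*

*(ii) $\alpha=9+48\ln(qn/\beta)$ if the read-out is noiseless and $H(a_e)\ge\beta$ for all $e$, with $0<\beta\le1$.*

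### 4.1 Predicting with One Measurement

Let $\tau$ be a state on finite-dimensional systems $R,B,C$. Consider finitely many measurements $e$ on $R$, with outcomes $a_e\in\Sigma$. Let $\eta_B(e)$ be the least probability of error in guessing $a_e$ by a measurement on $B$. That measurement may depend on $e$. Define $\eta_C(e)$ likewise.

**Theorem 2** (Two Observers). *There is a single measurement on $BC$, whose outcome is a tuple $(\tilde a_e)_e$, such that for every $e$,*
$$\Pr[\tilde a_e\ne a_e]\ \le\ 4\big(\eta_B(e)+\eta_C(e)\big).$$

We may restrict each system to the support of its marginal, so that $\rho\triangleq\tau_R$, $\tau_B$ and $\tau_C$ are invertible. Let $\mathcal M$ be the matrices on $R$, and take transposes in an eigenbasis of $\rho$. The Hermitian elements of $\mathcal M$ form a real Hilbert space with
$$(X,Y)\triangleq\tfrac12\operatorname{Tr}\rho(XY+YX),\qquad \|X\|^2=\operatorname{Tr}\rho X^2 .$$
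Write $\bar X\triangleq\frac12(X\otimes1+1\otimes X)$.

The next lemma supplies two channels. The first turns $BC$ into two copies of $R$, and the second turns one copy into two. All lemmas are proved in the Appendix.

**Lemma 1** (Copying). *There are UCP maps $\Gamma_0$, from $\mathcal M\otimes\mathcal M$ to the matrices on $BC$, and $\Gamma:\mathcal M\otimes\mathcal M\to\mathcal M$, with the following properties. Here $TX\triangleq\Gamma(\bar X)$.*

*(a) $\operatorname{Tr}\rho\,\Gamma(Z)=\operatorname{Tr}\tau_{BC}\Gamma_0(Z)$ for all $Z$. Both equal $\operatorname{Tr}\rho X$ when $Z=X\otimes1$ or $Z=1\otimes X$.*

*(b) $T$ is self-adjoint for $(\cdot,\cdot)$, with spectrum in $[0,1]$.*

*(c) $\operatorname{Tr}\tau\big(A\otimes\Gamma_0(\bar X)\big)=(A^\top,TX)$ for Hermitian $A,X$.*

*(d) $\sum_x\big((A^e_x)^\top,T(A^e_x)^\top\big)\ge1-\eta_B(e)-\eta_C(e)$ for every $e$.*

*Proof of Theorem 2.* **The tree.** Apply the channel of $\Gamma_0$ to $BC$. Then apply the channel of $\Gamma$ to each output, repeatedly, until there are $2^t$ systems. Let $\omega_s$ denote expectation in the state of the $2^s$ systems at depth $s$, and put $\omega_0(X)=\operatorname{Tr}\rho X$. By (a),
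$$\omega_{s+1}=\omega_s\circ\Gamma^{\otimes2^s}\qquad\text{for all } s\ge0,$$
and every single system has marginal $\rho$.

For Hermitian $X$, let $X^{(j)}$ act on the $j$th system, and let $M_s(X)=2^{-s}\sum_jX^{(j)}$ be the average at depth $s$. Then
$$\Gamma^{\otimes2^s}\big(M_{s+1}(X)\big)=M_s(TX), \tag{3}$$
$$\Gamma^{\otimes2^s}\big(M_{s+1}(X)^2\big)=M_s(TX)^2+4^{-s}\sum_j\big[\Gamma(\bar X^2)-(TX)^2\big]^{(j)}.$$
The second identity holds because terms belonging to different parents factorize. Since $\bar X^2\preceq\frac12(X^2\otimes1+1\otimes X^2)$, property (a) gives
$$\omega_{s+1}\big(M_{s+1}(X)^2\big)\le\omega_s\big(M_s(TX)^2\big)+2^{-s}\big(\|X\|^2-\|TX\|^2\big). \tag{4}$$

**The observables.** Fix a pair $(e,x)$ and let $A=(A^e_x)^\top$. Decompose $A=\sum_\lambda A_\lambda$ along the eigenspaces of $T$. Put $f(\lambda)=\max(2\lambda^2-1,0)$, and define
$$X_s\triangleq\sum_{2\lambda^2>1}\lambda^{-s}f(\lambda)A_\lambda,\qquad w_{e,x}\triangleq\sum_\lambda f(\lambda)\|A_\lambda\|^2 .$$
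Then $TX_{s+1}=X_s$. Summing (4) over the depths,
$$\omega_t\big(M_t(X_t)^2\big)\le\sum_{2\lambda^2>1}f(\lambda)^2\|A_\lambda\|^2\Big[1+(\lambda^{-2}-1)\sum_{s\ge0}(2\lambda^2)^{-s}\Big]=w_{e,x}, \tag{5}$$
because the bracket equals $1/(2\lambda^2-1)$. There are finitely many eigenvalues, so $2^{-t}\|X_t\|^2\to0$ as $t\to\infty$.

**The measurement.** Let $m$ be the number of pairs $(e,x)$. Each leaf independently picks a uniformly random pair and measures that pair's observable $X_t$. Let $Z_{e,x}$ be $m2^{-t}$ times the sum of the results at the leaves that picked $(e,x)$. This is one measurement on $BC$, and it produces all the numbers $Z_{e,x}$ together.

Suppose $e$ is measured on $R$. By (3) and (c),
$$\mathbb E\big[\mathbf 1[a_e=x]\,Z_{e,x}\big]=(A,TX_1)=(A,X_0)=w_{e,x}.$$
In $\mathbb E Z_{e,x}^2$, products from distinct leaves contribute exactly what they contribute to $\omega_t(M_t(X_t)^2)$. The squares contribute $m2^{-t}\|X_t\|^2$, which tends to zero. So (5) gives $\mathbb EZ_{e,x}^2\le w_{e,x}+o(1)$, and therefore
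$$\mathbb E\sum_x\big(\mathbf 1[a_e=x]-Z_{e,x}\big)^2\le1-\sum_xw_{e,x}+o(1). \tag{6}$$
Now $f(\lambda)\ge4\lambda-3$ and $\sum_x\|(A^e_x)^\top\|^2\le1$. Together with (d), these give
$$\sum_xw_{e,x}\ \ge\ 1-4\big(\eta_B(e)+\eta_C(e)\big). \tag{7}$$

Let $\pi$ be the conditional distribution of $a_e$ given everything recorded at the leaves, and let $\tilde a_e$ be its mode. The error probability is
$$1-\mathbb E\max_x\pi_x\ \le\ 1-\mathbb E\sum_x\pi_x^2\ =\ \mathbb E\sum_x\big(\mathbf 1[a_e=x]-\pi_x\big)^2 .$$
Conditional expectation minimizes squared error, so this is at most the left side of (6). By (7), the required bound holds up to $o(1)$.

For each $t$, the tuple $(\tilde a_e)_e$ is the outcome of a measurement on $BC$ with the same finite outcome set. Such measurements form a compact set, and any limit point satisfies the bound exactly. □

### 4.2 Constructing the Extension

Define
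$$(\kappa,K,\xi)\triangleq\begin{cases}\big(\gamma^2/2,\ 2\ln(1/\delta),\ 0\big)&\text{in case (i)},\\[2pt]\big(1,\ \ln(qn/\beta),\ \beta/n\big)&\text{in case (ii)}.\end{cases}$$

**Lemma 2.** *If $e\notin S$ and $S+e\in\mathcal I$, then $a_e$ can be guessed from $y_S$ with error probability at most $(g(S+e)-g(S))/\kappa$.*

**Lemma 3.** *Let $a_S$ and $\tilde a_S$ be jointly distributed, with $\Pr[a_e\ne\tilde a_e]\le\theta_e$. Let $y_S$ and $\tilde y_S$ be their readings. Then*
$$\big|I(a_S;y_S)-I(\tilde a_S;\tilde y_S)\big|\le\sum_{e\in S}(K\theta_e+\xi).$$

*Proof of Theorem 1.* Assign each site independently and uniformly to one of three groups $R,B,C$. For $X\subseteq\bar V$, write $X_R$ for the elements of $X$ at sites of $R$, and similarly $X_B$ and $X_C$. All expectations below are over this partition.

For each partition, apply Theorem 2 to all the measurements in $\bar V_R$. Put $\theta_e=4(\eta_B(e)+\eta_C(e))$. The guesses $(\tilde a_e)$ have a joint distribution. With constant outcomes outside $\bar V_R$, they form a classical model. Let $\tilde g$ be its information function, and define
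$$h(X)\triangleq3\,\mathbb E\Big[\tilde g(X)+\sum_{e\in X_R}(K\theta_e+\xi)\Big].$$
This function is classical.

Fix a nonempty $S\in\mathcal I$. Measuring $S_R$ on $R$, and making the measurement of Theorem 2 on $BC$, couples $a_{S_R}$ with $\tilde a_{S_R}$. Lemma 3 then gives
$$3\,\mathbb E\,g(S_R)\ \le\ h(S)\ \le\ 3\,\mathbb E\,g(S_R)+6\,\mathbb E\sum_{e\in S_R}(K\theta_e+\xi). \tag{8}$$
By symmetry, the left side equals $\mathbb E[g(S_R)+g(S_B)+g(S_C)]$, which is at least $g(S)$.

For the upper bound, note that $B$ can guess $a_e$ by measuring $S_B$ and simulating the read-out. Hence Lemma 2 gives
$$\begin{aligned}\kappa\,\mathbb E\sum_{e\in S_R}\eta_B(e)&\le\mathbb E\sum_{e\in S_R}\big[g(S_B+e)-g(S_B)\big]\\&=\mathbb E\sum_{e\in S_B}\big[g(S_B)-g(S_B-e)\big]\ \le\ \mathbb E\,g(S_B)\ \le\ g(S).\end{aligned}$$
The equality holds because the site of $e$ is equally likely to be in $R$ or in $B$, independently of the other sites. The last two steps use submodularity and monotonicity.

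The same bound holds for $C$, so $\mathbb E\sum_{e\in S_R}\theta_e\le8g(S)/\kappa$. Substituting in (8),
$$h(S)\le(3+48K/\kappa)\,g(S)+6n\xi .$$
In case (i) the last term vanishes. In case (ii) it equals $6\beta\le6g(S)$. □

## 5 Bell Inequalities and Games

An *information-theoretic Bell inequality* is a homogeneous linear inequality in the values $g(S)$, $S\in\mathcal I$, that holds for all classical models. Collecting terms by sign, it reads
$$\sum_S\nu_S\,g(S)\le\sum_S\mu_S\,g(S),\qquad \mu,\nu\ge0. \tag{9}$$
Every such inequality that follows from monotonicity and submodularity on $2^{\bar V}$ is an example.

**Corollary 1.** *In either case of Theorem 1, quantum models satisfy every inequality (9) after its right side is multiplied by $\alpha$.*

*Proof.* $\sum\nu_Sg(S)\le\sum\nu_Sh(S)\le\sum\mu_Sh(S)\le\alpha\sum\mu_Sg(S)$. □

Theorem 2 also applies to one-round games. Given a game with $p$ players, add two more. The referee picks an original player uniformly at random and sends that player's name and question to both newcomers. The referee accepts if the original test is passed and both newcomers repeat that player's answer. A perfect classical strategy extends to a perfect one for the new game.

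**Corollary 2.** *If every classical strategy loses the original game with probability at least $\varepsilon$, then every finite-dimensional entangled strategy loses the new game with probability at least $\varepsilon/(8p+1)$.*

*Proof.* Suppose an entangled strategy loses with probability $\varepsilon'$. Let $R$ be the original players, and let $B,C$ be the newcomers. The average of $\eta_B+\eta_C$ over the chosen player and question is at most $2\varepsilon'$. Theorem 2 produces answers to all questions at once, and we use them as shared randomness for a classical strategy. On the questions actually asked, they differ from the original players' answers with probability at most $8p\varepsilon'$. Hence $\varepsilon\le(8p+1)\varepsilon'$. □

## 6 No-Signalling Models

The quantum hypothesis in Theorem 1 cannot be dropped. Without it, the factor $n$ of Proposition 1 is nearly optimal. In this section outcomes are bits, and the read-out flips each with probability $1/4$.

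**Theorem 3.** *Let $n$ be a sufficiently large power of two, and let $k=2^{100n}$. There is a no-signalling model that violates an inequality (9) by a factor of at least $n/(256\log_2 2n)$. Its information function therefore has no classical $\alpha$-extension for any smaller $\alpha$.*

Let $M=2^{110n}$ and $b=\sqrt3/2$. In a collection of sets $L_i$, call a pair $(i,e)$ with $e\in L_i$ *shared* if $e$ also lies in another set of the collection.

**Lemma 4.** *There are complete assignments $L_1,\dots,L_M$ such that:*

*(a) $\frac1M\sum_ib^{|L_i\cap\Delta|}\le\exp(-|\Delta|/(16k))$ for every $\Delta\subseteq\bar V$;*

*(b) any $r$ of them, with $1\le r\le2n$, have fewer than $5r/2$ shared pairs.*

**Lemma 5** (Haussler and Opper [11]). *Let an observation $z$ have a positive distribution $P_a$ given a parameter $a$, both taking finitely many values. Let $a'$ be an independent copy of $a$. Then*
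$$-\mathbb E_a\ln\mathbb E_{a'}\sum_z\sqrt{P_a(z)P_{a'}(z)}\ \le\ I(a;z)\ \le\ -\mathbb E_a\ln\mathbb E_{a'}\exp\big(-D(P_a\|P_{a'})\big).$$

*Proof of Theorem 3.* **The inequality.** Let $U$ be a uniformly random complete assignment. We claim that the information function $h$ of every classical model satisfies
$$\mathbb E\,h(U)\le\frac{16}{M}\sum_ih(L_i). \tag{10}$$
Let $a,a'$ be independent draws of all the outcomes, and let $\Delta$ be the set where they differ. Put $J=-\mathbb E_a\ln\mathbb E_{a'}\exp(-|\Delta|/k)$.

For the observation $z=(U,y_U)$, the divergence in Lemma 5 is $\frac12(\ln3)|\Delta|/k\le|\Delta|/k$. So $\mathbb E\,h(U)\le J$.

For $z=y_{L_i}$, the sum over $z$ in Lemma 5 equals $b^{|L_i\cap\Delta|}$. Jensen's inequality, Lemma 4(a), and concavity of $x^{1/16}$ give
$$\frac1M\sum_ih(L_i)\ \ge\ -\mathbb E_a\ln\mathbb E_{a'}\exp\big(-|\Delta|/(16k)\big)\ \ge\ J/16 .$$
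This proves (10).

**The model.** Let $\mathcal C\subseteq\mathbb F_2^V$ be the first-order Reed–Muller code. It has dimension $\log_22n$, and its dual has minimum weight $4$. Any word of $\mathcal C^\perp$ can be placed on $L_i$, giving a vector in $\mathbb F_2^{\bar V}$. A *check of length $r$* is a sum of $r$ nonzero dual words, placed on assignments with distinct indices. The zero vector is a check of length $0$.

Suppose $1\le r\le2n$. The $r$ words have at least $4r$ nonzero entries in total. By Lemma 4(b), more than $3r/2$ of these are unshared, and unshared entries cannot cancel. So the check has weight above $3r/2$, and some $L_i$ contains two elements of its support.

For $S\in\mathcal I$, let $\mathcal K_S$ be the set of checks of length at most $n$ that are supported in $S$. The sum of two members is a check of length at most $2n$ and weight at most $n$. By the weight bound, its length is at most $n$. Thus $\mathcal K_S$ is a subspace.

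Let $a_S$ be uniform on $\mathcal K_S^\perp\subseteq\mathbb F_2^S$. For $S\subseteq S'$ we have $\mathcal K_S=\mathcal K_{S'}\cap\mathbb F_2^S$, so these distributions are consistent. Let $g$ be the information function of this model.

**The violation.** The outcomes on $L_i$ form a word of $\mathcal C$, so $g(L_i)\le\log_22n$. With probability at least $1-Mn^2/k^2\ge1/2$, the assignment $U$ meets every $L_i$ in at most one element. In that case $\mathcal K_U=\{0\}$, and
$$g(U)=n\big(\ln2-H_2(1/4)\big)\ge n/8 .$$
So for $g$, the left side of (10) is at least $n/16$, while the right side is at most $16\log_22n$. □

## 7 Related Work

Exact extension from a matroid was studied in [24] and by Liu, Chong and Pezeshki [17]. Chaudhury et al. [5] give an explicit monotone bisubmodular function with no monotone submodular extension. For unconstrained monotone maximization no extension is needed: the ratio $k/(2k-1)$ of Iwata, Tanigawa and Yoshida [13] is optimal in the value-oracle model [7]. Our concern is instead a single surrogate that serves under all constraints.

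Fritz and Chaves [9] interpret entropic Bell inequalities as obstructions to extending a partial polymatroid, and Chaves and Budroni [6] study the entropies of no-signalling models. We know of no earlier bound on the multiplicative quantum violation that is uniform in $n$ and $k$. Bell inequalities that are linear in the probabilities behave differently, since their quantum violation is unbounded even for three-party correlations [19].

Theorem 2 is a quantitative relative of the no-broadcasting theorem [1]. The general results on emergent classicality in [3, 22] need many observers, with bounds that depend on the dimension. Kempe et al. [14] protect a game against entanglement with one additional player, at a loss polynomial in the number of questions. Ito and Vidick [12] avoid such a loss for a particular protocol, using a multilinearity test. Corollary 2 uses two additional players and applies to every game.

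Several ingredients are borrowed:

- Lemma 1 uses Petz's recovery map [20] and the Cauchy–Schwarz argument of Barnum and Knill [2].
- The leaf average and the threshold $2\lambda^2>1$ are due to Kesten and Stigum [15]; see also [18]. Ferté and Cao [8] use branching quantum circuits as models of quantum Darwinism.
- Case (i) of Lemma 3 follows Polyanskiy and Wu [21].
- The construction of consistent local distributions from short checks follows Grigoriev [10] and Schoenebeck [23].

## 8 Conclusions

Incompatible measurements give natural directed bisubmodular and $k$-submodular objectives with no monotone simple extension. For quantum sensors with noisy read-out, the cost of passing to a simple objective is nevertheless bounded by a constant.

Three questions are left open: (i) whether the logarithm in Theorem 1(ii) is necessary; (ii) whether an extension can be evaluated efficiently from an oracle for $g$, since our proof establishes only existence; (iii) whether no-signalling models on noisy bits can be far from every monotone submodular function, since Theorem 3 excludes only classical ones.

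## Appendix

*Proof of Lemma 1.* Define
$$\mathcal N(X)=\operatorname{Tr}_R\big[(\rho^{-1/2}X^\top\rho^{-1/2}\otimes1)\,\tau\big].$$
Its Choi matrix is $(\rho^{-1/2}\otimes1)\,\tau\,(\rho^{-1/2}\otimes1)\succeq0$, so it is completely positive. It preserves trace, and $\mathcal N(\rho)=\tau_{BC}$. Its adjoint $\mathcal N^*$ is therefore UCP.

Let $\mathcal N_B=\operatorname{Tr}_C\circ\,\mathcal N$, and put
$$P_B(X)=\tau_B^{-1/2}\,\mathcal N_B(\rho^{1/2}X\rho^{1/2})\,\tau_B^{-1/2}.$$
This map is UCP, and $\operatorname{Tr}\tau_BP_B(X)=\operatorname{Tr}\rho X$. For an invertible state $\sigma$, the form $\langle X,Y\rangle_\sigma=\operatorname{Tr}\sigma^{1/2}X\sigma^{1/2}Y$ is an inner product on Hermitian matrices. The definitions give
$$\langle X,\mathcal N_B^*Y\rangle_\rho=\langle P_BX,Y\rangle_{\tau_B}=\operatorname{Tr}\tau\,(X^\top\otimes Y\otimes1). \tag{11}$$
Define $P_C$ in the same way.

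Let $\rho_i$ be the eigenvalues of $\rho$. Let $G$ multiply the $(i,j)$ entry of a matrix by $2\sqrt{\rho_i\rho_j}/(\rho_i+\rho_j)$. Equivalently,
$$G(X)=2\int_0^\infty\rho^{1/2}e^{-s\rho}\,X\,e^{-s\rho}\rho^{1/2}\,ds,$$
so $G$ is completely positive. It leaves diagonal entries unchanged, so it is unital and $\operatorname{Tr}\rho\,G(X)=\operatorname{Tr}\rho X$. Comparing entries shows that $(X,GY)=\langle X,Y\rangle_\rho$.

Set $\Gamma_0=P_B\otimes P_C$ and $\Gamma=G\circ\mathcal N^*\circ\Gamma_0$. Property (a) follows from the trace identities above. By (11),
$$(X,TY)=\tfrac12\langle P_BX,P_BY\rangle_{\tau_B}+\tfrac12\langle P_CX,P_CY\rangle_{\tau_C}. \tag{12}$$
Hence $T$ is self-adjoint and positive semidefinite. It is also UCP, so Kadison's inequality gives $(TX)^2\preceq T(X^2)$. With (a) this yields $\|TX\|\le\|X\|$, proving (b). Property (c) follows from (11) and (12).

For (d), write $A_x=(A^e_x)^\top$, and let $(Y_x)$ be the best measurement on $B$ for guessing $a_e$. By (11), $1-\eta_B(e)=\sum_x\langle P_BA_x,Y_x\rangle_{\tau_B}$. Also
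$$\sum_x\langle Y_x,Y_x\rangle_{\tau_B}\le\sum_x\langle Y_x,1\rangle_{\tau_B}=1 .$$
Cauchy–Schwarz now gives
$$\sum_x\langle P_BA_x,P_BA_x\rangle_{\tau_B}\ge(1-\eta_B(e))^2\ge1-2\eta_B(e).$$
Average this with the same bound for $C$, and use (12). □

*Proof of Lemma 2.* Condition on $y_S$, and let $\pi$ be the distribution of $a_e$. By (2), it suffices to show that $I(a_e;y_e)\ge\kappa(1-\max_x\pi_x)$ under $\pi$.

In case (ii), $H(\pi)\ge-\ln\max_x\pi_x\ge1-\max_x\pi_x$.

In case (i), let $W_x$ be the rows of the read-out, and let $W_\pi$ be their mixture. The information is $\sum_x\pi_xD(W_x\|W_\pi)$. At most one row is at total variation distance less than $\gamma/2$ from $W_\pi$. By Pinsker's inequality, every other row has divergence at least $\gamma^2/2$. □

*Proof of Lemma 3.* In case (i), couple the readings so that $y_e=\tilde y_e$ whenever $a_e=\tilde a_e$. Let $Q$ be the distribution of $y_S$. Changing one coordinate changes $Q$ by a factor of at most $1/\delta$. Therefore
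$$H(\tilde y_S)\le-\mathbb E\ln Q(\tilde y_S)\le H(y_S)+\ln(1/\delta)\sum_e\theta_e,$$
and the same holds with the roles exchanged. Every row of the read-out has entropy in $[0,\ln(1/\delta)]$. So $H(y_e\mid a_e)$ and $H(\tilde y_e\mid\tilde a_e)$ differ by at most $\theta_e\ln(1/\delta)$. Adding the two bounds proves the claim.

In case (ii), let $p_e=\Pr[a_e\ne\tilde a_e]$. By Fano's inequality, both $H(a_e\mid\tilde a_e)$ and $H(\tilde a_e\mid a_e)$ are at most
$$p_e\big(1+\ln(q/p_e)\big)\le p_e\ln(q/\xi)+\xi\le K\theta_e+\xi .$$
The first inequality uses $1+\ln x\le x$ at $x=\xi/p_e$. Summing over $e$ completes the proof. □

*Proof of Lemma 4.* Choose the $L_i$ independently and uniformly.

(a) Fix a nonempty $\Delta$. Put $\mu=|\Delta|/k\le n$ and $u=\exp(-\mu/16)$. The sites are independent and $1-b>1/8$, so
$$\mathbb E\,b^{|L_i\cap\Delta|}\le\exp(-(1-b)\mu)\le u^2 .$$
By the Chernoff–Hoeffding bound, the average exceeds $u$ with probability at most $\exp(-M\,D(u\|u^2))$, where $D$ is binary relative entropy. Relative entropy dominates squared Hellinger distance, so
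$$D(u\|u^2)\ge\big(\sqrt{1-u^2}-\sqrt{1-u}\big)^2\ge\frac{(1-u)u^2}{9}\ge\frac{\mu u^3}{144}\ge\frac{\mu\exp(-n)}{144}.$$
Since $M/k=2^{10n}$, the failure probability is at most $(nk)^{-3|\Delta|}$ for large $n$. Its sum over all nonempty $\Delta$ is $o(1)$.

(b) Reveal the $nr$ elements of $r$ given assignments one at a time. Each repeats an earlier element with conditional probability at most $2n/k$. So the probability that some $r$ assignments have at least $5r/4$ repeats is at most
$$M^r\,2^{nr}\,(2n/k)^{5r/4}=\big(2^{-14n}(2n)^{5/4}\big)^r .$$
Its sum over $r$ is $o(1)$. An element lying in $j\ge2$ of the assignments accounts for $j-1$ repeats and $j\le2(j-1)$ shared pairs. Hence there are fewer than $5r/2$ shared pairs. □
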